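# k-Flip Local Search for MAX SAT on Monadically Dependent Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A step of k-flip local search for MAX SAT tries to improve a truth assignment by changing at most k values. Szeider showed that this task is W[1]-hard in general, but fixed-parameter tractable when the incidence graphs have bounded degree or bounded local treewidth. We extend tractability to weighted formulas whose literal graphs come from any monadically dependent class. For each such class, each k and each ε > 0, a best k-flip neighbor can be found in time $O(n^{3+\varepsilon})$, where n counts variables and clauses. The algorithm uses merge sequences at a radius linear in k, and we show that no computable sublinear radius suffices unless FPT = W[1]. We also obtain two dichotomies for hereditary classes of incidence graphs: one for CNF formulas on classes that exclude a biclique, and one for weighted parity constraints on all such classes.

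## 1 Introduction

Exhaustive search through the k-flip neighborhood of a truth assignment examines on the order of $n^k$ candidates. Szeider [15] asked when the exponent can be made independent of k. He studied the following problem.

> **k-FLIP MAX SAT**
>
> *Instance:* A CNF formula F and an assignment τ to its variables.
>
> *Question:* Can the number of satisfied clauses be increased by changing τ on at most k variables?

He proved W[1]-hardness for 2-CNF formulas and for formulas with at most three occurrences per variable. He proved fixed-parameter tractability when both clause size and occurrence are bounded, and noted that this extends to incidence graphs of bounded local treewidth.

Our main result, Theorem 6, replaces these sparsity assumptions by *monadic dependence*. This condition only forbids a first-order encoding of all graphs in the graphs that join literals to clauses. It holds for nowhere dense classes, for classes of bounded twin-width or merge-width, and for monadically stable classes. The formulas may be dense, the clauses may carry weights, and no decomposition has to be supplied.

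The table lists our results, with theorem numbers in parentheses. All classes of incidence graphs are classes of bipartite graphs. k-FLIP MAX XOR is the weighted problem with parity equations in place of clauses.

| problem | restriction | complexity |
|---|---|---|
| k-FLIP MAX SAT | monadically dependent class of literal graphs | $O(n^{3+\varepsilon})$ for each k (6) |
| k-FLIP MAX SAT | hereditary biclique-free class of incidence graphs, not nowhere dense | W[1]-hard (1) |
| k-FLIP MAX SAT | merge sequence of width w at radius 12k is given | FPT for k + w (5) |
| k-FLIP MAX SAT | the same, at a computable radius o(k) | W[1]-hard for k + w (2) |
| k-FLIP MAX XOR | monadically dependent class of incidence graphs | $O(n^{3+\varepsilon})$ for each k (6) |
| k-FLIP MAX XOR | any other hereditary class of incidence graphs | W[1]-hard (3) |

**Related Work** The most general earlier algorithms that we know of choose k vertices so as to maximize the number of witnesses to a quantifier-free formula. Unweighted k-FLIP MAX SAT can be expressed in this way. Dreier, Mock and Rossmanith [9] solve such problems on nowhere dense classes in almost linear time. Balabán, Mock and Rossmanith [2] solve them on graphs of bounded twin-width, given a contraction sequence. Theorem 6 covers strictly more classes than these two results together, although it is slower on the classes they cover. On the hardness side, Garvardt et al. [12] strengthened Szeider's result to 2-CNF formulas that are both Horn and anti-Horn.

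Dreier, Mählmann and Toruńczyk [8] recently proved that first-order model checking is fixed-parameter tractable on monadically dependent classes. This decides whether k flips can satisfy *all* clauses. It does not directly apply to MAX SAT, where two unbounded numbers of clauses, those gained and those lost, must be compared. We use the decomposition theorem [6] behind their result and design an optimization algorithm on top of it.

That algorithm also answers a question of Bonnet, Dumas and Duron [3]. They asked for the least radius at which merge sequences of bounded width make k-INDEPENDENT SET and k-DOMINATING SET fixed-parameter tractable. They showed hardness at radius o(k), while the known upper bound was $2^{O(k^2)}$ [10]. We show that radius 6k suffices.

## 2 Preliminaries

### 2.1 Formulas and Their Graphs

A CNF formula F is a set of clauses, and a clause is a set of literals. The *incidence graph* Inc(F) joins each clause to its variables. The *literal graph* Lit(F) has a vertex for each clause and adjacent vertices x and ¬x for each variable x; each clause is adjacent to its literals.

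In the weighted problem every clause has a non-negative integer weight. The *gain* of an assignment is the weight it satisfies minus the weight satisfied by τ. A *best k-flip neighbor* has maximum gain among the assignments that differ from τ on at most k variables. We count arithmetic operations on weights at unit cost. The problem k-FLIP MAX XOR and its incidence graphs are defined in the same way for a list of weighted linear equations over GF(2).

### 2.2 Parameterized Complexity

We use the standard notions FPT and W[1]-hardness [5]. Our reductions start from the following W[1]-complete problem.

> **CLIQUE**
>
> *Instance:* A graph G = (V, E) and a parameter k.
>
> *Question:* Does G have k pairwise adjacent vertices?

By adding universal vertices we may assume that k is a positive multiple of 4.

Theorem 6 gives fixed-parameter tractability in the non-uniform sense: for every k there is an algorithm, and the exponent does not depend on k. This qualification comes only from Fact A below. The algorithms of Theorems 4 and 5 are uniform.

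### 2.3 Graph Classes and Merge Sequences

We write [k] = {1, …, k}. A graph class is *hereditary* if it is closed under induced subgraphs, and *biclique-free* if it excludes some $K_{t,t}$ as a subgraph. The *r-subdivision* of a graph replaces every edge by a path with r inner vertices. A class is *nowhere dense* if, for every r, it excludes the r-subdivision of some complete graph as a subgraph.

A class is *monadically dependent* if one cannot produce all graphs by coloring its members, redefining adjacency with one fixed first-order formula, and taking induced subgraphs. Nowhere dense classes are monadically dependent [1]. If a class of formulas has nowhere dense incidence graphs, then its literal graphs are nowhere dense too, since doubling vertices and taking subgraphs preserve this property [14].

A *merge sequence* [10] of G = (V, E) is a sequence $(P_1,R_1),\dots,(P_m,R_m)$ with the following properties.

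1. $P_1,\dots,P_m$ are successively coarser partitions of V, starting with the singletons and ending with {V}.
2. $R_1\subseteq\dots\subseteq R_m$ are sets of unordered pairs of distinct vertices.
3. For all $A,B\in P_t$, possibly equal, the pairs between A and B that lie outside $R_t$ are all edges or all non-edges.

Let $d_t$ denote distance in the graph $(V,R_t)$. The sequence has *radius-r width* at most w if, for every t < m, every $d_{t+1}$-ball of radius r meets at most w parts of $P_t$.

Without increasing the width we can empty $R_1$, delete every term that repeats the preceding partition, and then append $(\{V\},\binom V2)$. We therefore assume that $R_1=\emptyset$, $R_m=\binom V2$ and $m\le |V|+1$ whenever a sequence is given to an algorithm.

Let $\pi_G(w)$ be the maximum, over sets Y of at most w vertices, of the number of distinct sets $N_G(z)\cap Y$ with $z\in V$. Clearly $\pi_G(w)\le 2^w$. A monadically dependent class has bounded VC dimension (see [6]). On such a class the Sauer–Shelah lemma gives $\pi_G(w)\le (w+1)^d$ for a constant d.

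**Fact A** ([6, Theorem 1.1]). *Fix a monadically dependent class and a radius r. Given an n-vertex graph from the class, a merge sequence of radius-r width $n^{o(1)}$ can be computed in time $n^{3+o(1)}$.*

**Fact B** ([11]). *A hereditary biclique-free class that is not nowhere dense contains, for some r ≥ 1, the r-subdivisions of all complete graphs.*

An *r-crossing of order N* has roots $a_1,\dots,a_N,b_1,\dots,b_N$ and disjoint r-vertex paths $\Pi_{i,j}$ for $i,j\in[N]$. There are three kinds.

- In the *star* crossing, the first vertex of $\Pi_{i,j}$ is adjacent to $a_i$ and the last to $b_j$.
- In the *half-graph* crossing, the first vertex is adjacent to $a_1,\dots,a_i$ and the last to $b_1,\dots,b_j$.
- The *clique* crossing arises from the star crossing by making the neighborhood of each root a clique.

Layer 0 consists of the $a_i$, layer $l\in[r]$ of the l-th vertices of the paths, and layer r + 1 of the $b_j$. A *flipped* crossing is obtained by complementing adjacency between some pairs of layers, where a layer may be paired with itself. The *comparability grid* of order N is the comparability graph of the coordinatewise order on $[N]^2$.

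**Fact C** ([7, Theorem 1.6]). *If a hereditary class is not monadically dependent, then there is r ≥ 1 such that, for every N, the class contains a flipped star, half-graph or clique r-crossing of order N, or the comparability grid of order N.*

## 3 W-Hardness

Throughout this section (G, k) is an instance of CLIQUE, G = (V, E), and $\kappa=\binom k2$.

**Lemma 1.** *Let k ≥ 4. A graph (V′, E′) with $|E'|\le\kappa$ and $k|E'|>(\kappa-1)|V'|$ is a complete graph on k vertices.*

*Proof.* Since κ − 1 > k, we have $|V'|<k\kappa/(\kappa-1)<k+1$. If $|V'|\le k-1$, then $k|E'|\le k(k-2)|V'|/2\le(\kappa-1)|V'|$, a contradiction. Thus |V′| = k, and so |E′| > κ − 1. ∎

**Theorem 1.** *Let 𝒢 be a hereditary biclique-free class of bipartite graphs that is not nowhere dense. Then k-FLIP MAX SAT is W[1]-hard for unweighted 2-CNF formulas with incidence graph in 𝒢.*

*Proof.* Put p = (κ + 2)k, and let L ≥ 1 be an integer to be chosen later. The formula F has the variables V ∪ E and three kinds of gadgets. Each gadget has its own new variables.

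1. For each e ∈ E we take k gadgets {e, y}, {¬y}.
2. For each v ∈ V we take κ − 1 gadgets {¬v, y}, {¬y}.
3. For each e ∈ E and each end v of e we take p *chains*
$$\{\neg e,y_1\},\ \{\neg y_1,y_2\},\ \dots,\ \{\neg y_{L-1},y_L\},\ \{\neg y_L,v\}.$$

Let τ set every variable to 0, and put k′ = k + κ + 2κpL. The only clauses falsified by τ are the clauses {e, y}.

*Claim: G has a k-clique if and only if some k′-flip neighbor of τ has positive gain.*

Given a clique, flip its vertices, its edges, and the new variables on the chains of these edges. These k′ flips have gain kκ − (κ − 1)k > 0.

Conversely, consider a k′-flip neighbor with positive gain. Let V′ be the set of vertices with value 1. Let E′ be the set of edges that have value 1 and fewer than k chains containing a falsified clause. The gadgets and chains of an edge contribute at most k to the gain, and at most 0 if the edge is not in E′. The gadgets of a vertex contribute at most 0, and at most −(κ − 1) if the vertex is in V′. Hence k|E′| > (κ − 1)|V′|.

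An edge of E′ has more than 2p − k chains in which every variable has value 1. These include a chain to each end, so both ends lie in V′. Moreover,
$$(\kappa+1)(2p-k)L=2\kappa pL+(\kappa+3)kL>k',$$
so |E′| ≤ κ. Lemma 1 now proves the claim.

By Fact B, 𝒢 contains the r-subdivisions of all complete graphs for some r ≥ 1. By heredity it contains the r-subdivisions of all graphs. As its members are bipartite, r is odd.

Choose L = r. In Inc(F) each chain is a path of length 2(r + 1), and each other gadget is a pendant path of length 3. Extending the pendant paths to length 2(r + 1) gives the r-subdivision of a simple graph. Therefore Inc(F) ∈ 𝒢. ∎

The next proof uses long paths to keep the hard parts of an instance apart, an idea taken from [3].

**Theorem 2.** *Let r be a computable function with r(k) = o(k). Then k-FLIP MAX SAT is W[1]-hard for the parameter k + w, even if a merge sequence of Lit(F) of radius-r(k) width at most w is given.*

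*Proof.* Use the preceding construction with the least L such that L > r(k′). Such an L exists because k′ is linear in L, and it is computable from k. Put ρ = r(k′).

Call the literals over V ∪ E *hubs*. Every other vertex of Lit(F) has degree at most 2 and is adjacent to at most one hub. We define a merge sequence with three terms.

- $P_1$ consists of the singletons, and $R_1$ is empty.
- $P_2$ has the parts {h} and $N_h$ for every hub h, where $N_h$ is the set of its non-hub neighbors, and one part for all remaining vertices. Empty parts are omitted. $R_2$ consists of the edges that contain no hub.
- $P_3$ has one part, and $R_3$ consists of all edges.

A $d_2$-ball of radius ρ has at most 2ρ + 1 vertices. Hubs of different variables have distance at least 2(L + 1) > 2ρ + 2 in Lit(F). Thus a $d_3$-ball of radius ρ meets $\{h\}\cup N_h$ for at most two hubs h, and so it meets at most five parts of $P_2$. The width is at most max(2ρ + 1, 5), which depends only on k. ∎

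**Theorem 3.** *Let 𝒢 be a hereditary class of bipartite graphs that is not monadically dependent. Then k-FLIP MAX XOR is W[1]-hard for weighted instances with incidence graph in 𝒢.*

*Proof.* Comparability grids and flipped clique crossings of order at least 3 contain triangles. So Fact C, the pigeonhole principle and heredity give one r, one kind of crossing (star or half-graph) and one choice of flipped pairs of layers such that 𝒢 contains the resulting graphs of all orders.

Only pairs of layers of different parity are flipped. Indeed, flipping a layer with itself creates a triangle. Further, for N ≥ 3 the flipped crossing has a path that visits layers 0, …, r + 1 in order. To obtain it, follow $\Pi_{1,1}$ or $\Pi_{2,2}$, and change between them whenever two consecutive inner layers are flipped. Both ends extend to roots, since each has a neighbor and a non-neighbor in the corresponding root layer. A flip between distinct layers of equal parity joins them completely, and would close an odd cycle with this path.

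We regard vertices in even layers as variables and vertices in odd layers as equations. We first build an instance on an induced subgraph of the *unflipped* crossing of order N = 2 max(|V|, |E|) + 2. The assignment τ is all-0. A *hard* equation has right-hand side 0 and a weight larger than the total weight of the equations that are not hard. Every assignment of positive gain satisfies all hard equations.

Number the vertices of G by i(v) = 2, 4, …, 2|V| and its edges by j(e) = 2, 4, …, 2|E|. Put c = 1 for star crossings and c = 2 for half-graph crossings. We retain exactly the following vertices.

1. We retain $a_2,\dots,a_{2|V|+1}$ and, as a hard equation, the first vertex of each $\Pi_{i(v)+1,1}$. Write $x_v$ for $a_{i(v)}$. These equations say that $a_{i(v)+1}=0$ for all v in the star case, and that $a_{i(v)+1}=x_v$ for all v in the half-graph case. In both cases layer 0 then contributes exactly $x_v$ to the first equation of any path $\Pi_{i(v),j}$, and setting $x_v=1$ costs c flips.

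2. We retain the first vertex of each $\Pi_{i(v),1}$. Put $\mu_v=k\deg(v)-2(\kappa-1)$. This equation has weight $|\mu_v|$. It reads $x_v=1$ if $\mu_v\ge0$, and $x_v=0$ otherwise.

3. For each edge e and each end v of e we retain all of $\Pi_{i(v),j(e)}$. Its first equation has right-hand side 0 and weight k. Its other equations are hard.

4. If r is odd, we retain $b_2,\dots,b_{2|E|+1}$ and, as a hard equation, the last vertex of each $\Pi_{1,j(e)+1}$. These act as in item 1. If r is even, we retain each $b_{j(e)}$ as a hard equation. For both kinds of crossing, these equations together say that the last variables of the two paths of e are equal, for every e.

5. We retain the odd-layer vertices of $\Pi_{1,1}$, and also $b_N$ if r is even. These are hard equations, called *guards*. There is one in each odd layer, and it has no retained neighbor.

The solutions of the hard equations are parameterized by free bits $x_v$ and $y_e$. Here $y_e$ is the common value of the variables on the two paths of e and, for odd r, of $b_{j(e)}$. Setting $y_e=1$ costs c′ flips, where c′ = c + r − 1 for odd r and c′ = r for even r. The equations of weight k from item 3 read $x_v=y_e$. Hence the gain is
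$$\sum_v\mu_vx_v-k\sum_{e}\sum_{v\in e}(x_v+y_e-2x_vy_e)=2k\sum_{e=uv}y_e(x_u+x_v-1)-2(\kappa-1)\sum_vx_v .$$

Put k′ = ck + c′κ. A k-clique gives gain 2k with k′ flips. Conversely, take a k′-flip neighbor with positive gain. Let $V'=\{v:x_v=1\}$, and let E′ consist of the edges inside V′ with $y_e=1$. Then k|E′| > (κ − 1)|V′|. If |E′| > κ, then |V′| > k and more than k′ flips are used. So Lemma 1 yields a k-clique.

Now take the same vertices, weights and right-hand sides in the flipped crossing. The incidence graph belongs to 𝒢. Each equation in layer l acquires the additional summand $q_l$, the sum of all retained variables in the layers flipped with l.

The guards read $q_l=0$. Thus an assignment with positive gain in the flipped instance has the same gain in the unflipped one. In the other direction, k and κ are even, so the assignment obtained from a clique has an even number of ones in every layer. It makes every $q_l$ zero and keeps its gain. ∎

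## 4 Fixed-Parameter Tractability

We solve a more general problem. Let adj(y, x) be 1 if yx is an edge and 0 otherwise.

> **k-TUPLE OPTIMIZATION**
>
> *Instance:* A graph G = (V, E), a graph H on [k], sets $V_i\subseteq V$ and functions $u_i:V\to\mathbb Z$ for i ∈ [k], and functions $h_y:\{0,1\}^k\to\mathbb Z$ for y ∈ V.
>
> *Task:* Call $x\in V_1\times\dots\times V_k$ *feasible* if its entries are distinct and $x_ix_j\in E$ exactly when $ij\in E(H)$. Report that no tuple is feasible, or find a feasible tuple maximizing
> $$\Phi(x)=\sum_{i\in[k]}u_i(x_i)+\sum_{y\in V}h_y\big(\mathrm{adj}(y,x_1),\dots,\mathrm{adj}(y,x_k)\big).$$

Several ingredients of our algorithm have precedents. Following the connected pieces of a solution along a sequence of partitions comes from twin-width algorithms [4]. Guessing how the rest of a solution is attached resembles the virtual profiles of [2]. The search tree in Claim 3 is a metric variant of the method of representative families [13].

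The difficulty is that replacing a piece by a representative may move it closer to the rest of the solution, and repeated replacements accumulate this loss. We avoid this by making the optimum unique. Its pieces are then never replaced, so a single distance threshold works at every step.

**Theorem 4.** *Suppose that an n-vertex graph G is given with a merge sequence of radius-6k width at most w, and put $\lambda=w+\pi_G(w)$. Then k-TUPLE OPTIMIZATION can be solved in time $(k\lambda)^{O(k)}n^3$.*

*Proof.* Identify V with {0, …, n − 1}. Multiply all $u_i$ and $h_y$ by $n^k$, and then add $n^{i-1}v$ to $u_i(v)$. This preserves strict inequalities between values of Φ and makes all values distinct. The algorithm will only output feasible tuples, so we may assume that one exists. Let $x^*$ be the unique optimum.

A *piece* is a map $a:S\to V$, with $\emptyset\ne S\subseteq[k]$, that satisfies the feasibility conditions within S. We write $x^*_S$ for the restriction of $x^*$ to S.

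Join i, j ∈ [k] whenever $d_t(x^*_i,x^*_j)\le6$, and call the connected components *t-clusters*. A non-empty union of t-clusters is *t-isolated*. We will compute lists $\mathcal T_1,\dots,\mathcal T_m$ of pieces such that
$$x^*_S\in\mathcal T_t\quad\text{for every $t$-cluster }S.\tag{1}$$

Fix t < m and v ∈ V. Let [y] denote the part of $P_t$ that contains y. For $A,B\in P_t$, let δ(A, B) be the common adjacency value of the pairs between A and B outside $R_t$, or 0 if there is no such pair. Then
$$\mathrm{adj}(y,z)=\delta([y],[z])\quad\text{whenever }d_t(y,z)\ge2.\tag{2}$$

Let $\mathcal B$ be the set of parts of $P_t$ that meet the $d_{t+1}$-ball of radius 6k − 1 around v. Thus $|\mathcal B|\le w$. The *row* of a vertex z is the function $B\mapsto\delta(B,[z])$ on $\mathcal B$.

*Claim 1: There are at most λ distinct rows.*

The vertices z with $d_{t+1}(v,z)\le6k$ lie in at most w parts, so they give at most w rows. For each $B\in\mathcal B$ choose $y_B\in B$ with $d_{t+1}(v,y_B)\le6k-1$. Every remaining vertex z satisfies $d_t(y_B,z)\ge d_{t+1}(y_B,z)\ge2$. By (2), its row is determined by its neighbors among the $y_B$. This gives at most $\pi_G(w)$ further rows and proves the claim.

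For a piece a, let N(a) be the set of vertices at $d_t$-distance at most 1 from some entry of a. Call a *local* if $N(a)\subseteq\bigcup\mathcal B$.

A *profile* σ consists of a non-empty set $S\subseteq[k]$, a part $A_i\in\mathcal B$ for each i ∈ S, and a row $\gamma_j$ for each j ∉ S. There are at most $(w+\lambda)^k\le(2\lambda)^k$ profiles. A local piece a *matches* σ if its domain is S and $a_i\in A_i$ for all i ∈ S.

Given σ, write $h_y(\alpha;\beta)$ with α indexed by S and β indexed by $[k]\setminus S$. Put
$$\mathrm{adj}(y,a)=(\mathrm{adj}(y,a_i))_{i\in S},\qquad \alpha(y)=(\delta([y],A_i))_{i\in S},\qquad \gamma(y)=(\gamma_j([y]))_{j\notin S},$$
where γ(y) is defined for $[y]\in\mathcal B$. For a piece a that matches σ, let
$$\mathrm{val}_\sigma(a)=\sum_{i\in S}u_i(a_i)+\sum_{y\in N(a)}\Big(h_y\big(\mathrm{adj}(y,a);\gamma(y)\big)-h_y\big(\alpha(y);\gamma(y)\big)\Big).$$

*Claim 2: Let $z=(z_j)_{j\notin S}$, where $z_j$ has row $\gamma_j$. There is a number C, depending only on σ and z, such that $\Phi(a\cup z)=\mathrm{val}_\sigma(a)+C$ for every a that matches σ and satisfies $d_t(a_i,z_j)>2$ for all i ∈ S and j ∉ S.*

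Put
$$C=\sum_{j\notin S}u_j(z_j)+\sum_{y\in V}h_y\big(\alpha(y);\mathrm{adj}(y,z)\big).$$
If $y\notin N(a)$, then (2) gives adj(y, a) = α(y). So y contributes equally to C and to Φ(a ∪ z).

If $y\in N(a)$, then $d_t(y,z_j)\ge2$ for all j, and (2) gives adj(y, z) = γ(y). So the contributions of y to Φ(a ∪ z) and to C differ by exactly its term in $\mathrm{val}_\sigma(a)$. The claim follows.

Put $M=(2k\lambda)^k$.

*Claim 3: Any list of local pieces can be pruned to at most M pieces so that every $x^*_S$ in the list with S t-isolated is kept. This takes time $(k\lambda)^{O(k)}$ per list entry.*

For each profile σ we build a search tree. Its nodes are labeled with sets $Q\subseteq V$, and the root is labeled ∅. A piece of the list is *eligible* at Q if it matches σ and all its entries have $d_t$-distance greater than 4 from all vertices of Q.

If no piece is eligible, the node is a leaf. Otherwise we keep an eligible piece b with maximum $\mathrm{val}_\sigma(b)$. If moreover |Q| < k − 1, we create a child $Q\cup\{b_i\}$ for every entry $b_i$ of b. Each tree has at most $1+k+\dots+k^{k-1}\le k^k$ nodes, so at most M pieces are kept. The vertices of each label have pairwise $d_t$-distance greater than 4. The cost of evaluating $\mathrm{val}_\sigma$ is accounted for at the end of the proof.

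Suppose that S is t-isolated and that $a=x^*_S$ is in the list. Let z be the rest of $x^*$, and let σ be given by the parts of the $a_i$ and the rows of the $z_j$. Call a node in the tree of σ *good* if every vertex of its label is within $d_t$-distance 2 of some $z_j$. The root is good. Let Q label a deepest good node. Since $d_t(a_i,z_j)>6$ for all i and j, the piece a is eligible at Q. Hence some piece b is kept at this node, and $\mathrm{val}_\sigma(b)\ge\mathrm{val}_\sigma(a)$.

Assume that some $b_i$ is within distance 2 of some $z_j$. The |Q| + 1 vertices of $Q\cup\{b_i\}$ have pairwise distance greater than 4, and each is within distance 2 of an entry of z. These entries must be distinct, so $|Q|+1\le k-|S|\le k-1$. Thus the child $Q\cup\{b_i\}$ exists and is good, a contradiction.

Consequently $d_t(b_i,z_j)>2$ for all i and j. In particular $b_i\ne z_j$, and (2) gives
$$\mathrm{adj}(b_i,z_j)=\delta(A_i,[z_j])=\mathrm{adj}(a_i,z_j).$$
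So b ∪ z is feasible. Claim 2, applied to a and to b, gives $\Phi(b\cup z)\ge\Phi(x^*)$. Uniqueness of the optimum forces b = a, and the claim follows.

We now construct the lists. Let $\mathcal T_1$ contain all pieces with a one-element domain. Since $R_1=\emptyset$, this satisfies (1).

Given $\mathcal T_t$, we do the following for each v ∈ V.

1. Let $\mathcal A_1$ be the result of pruning the local pieces of $\mathcal T_t$.
2. For j = 1, …, k − 1, add to a copy of $\mathcal A_j$ every piece of the form a ∪ b, where $a\in\mathcal A_j$ and $b\in\mathcal A_1$ have disjoint domains. These pieces are again local. Prune the resulting list to obtain $\mathcal A_{j+1}$.

Let $\mathcal T_{t+1}$ be the union of the lists $\mathcal A_k$ over all v. Thus every $\mathcal T_t$ has at most nM entries.

To verify (1), let S be a (t + 1)-cluster. Since $R_t\subseteq R_{t+1}$, it is a union of t-clusters $S_1,\dots,S_q$ with q ≤ k. Consider $v=x^*_i$ for some i ∈ S. All entries of $x^*_S$ have $d_{t+1}$-distance at most 6(k − 1) from v. So $N(x^*_S)$ lies in the $d_{t+1}$-ball of radius 6k − 5 around v, and all the pieces $x^*_{S_j}$ are local.

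By (1) for t and Claim 3, these pieces belong to $\mathcal A_1$. Each set $S_1\cup\dots\cup S_j$ is t-isolated, so induction on j and Claim 3 give $x^*_{S_1\cup\dots\cup S_j}\in\mathcal A_j$. Thus $x^*_S\in\mathcal A_q$, and Claim 3 keeps it in all later lists. This proves (1) for t + 1.

As $R_m$ contains all pairs, [k] is an m-cluster. Hence $x^*$ is the best piece with domain [k] in $\mathcal T_m$, and we output it.

It remains to bound the running time. We maintain the distances up to 6k from each source while pairs are inserted. A vertex scans its incident pairs only when its distance label decreases, which happens at most 6k + 1 times. This costs $O(kn^3)$ in total. Computing δ takes time $O(n^2)$ for each t. Computing $\mathcal B$ and the rows takes time O(nw) for each pair (t, v).

For a piece a with domain S, the second sum in $\mathrm{val}_\sigma(a)$ splits according to the parts B that meet N(a). The subtotal for B depends on σ only through the vector $(\gamma_j(B))_{j\notin S}$. We tabulate these subtotals for all such B and all vectors in time $2^{O(k)}n$. Afterwards, testing locality or evaluating $\mathrm{val}_\sigma(a)$ takes time polynomial in k and w.

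For each t we tabulate once for each of the at most nM pieces of $\mathcal T_t$, and once for each of the at most $nkM^2$ unions. There are kn prunings, each on a list with at most $nM+M^2$ entries. One step therefore takes time $(k\lambda)^{O(k)}n^2$, and there are at most n steps. ∎

From now on n is the number of variables plus the number of clauses or equations.

**Theorem 5.** *Suppose that a weighted CNF formula F is given with a merge sequence of Lit(F) of radius-12k width at most w. Then a best k-flip neighbor of any assignment can be found in time $(k\lambda)^{O(k)}n^3$, where $\lambda=w+\pi_{\mathrm{Lit}(F)}(w)\le w+2^w$.*

*Proof.* For each s ∈ [k] we apply Theorem 4 to 2s-tuples in Lit(F). The first s entries range over the literals that are true under τ, and the last s over those that are false. The graph H is the matching with edges {i, s + i}. The literals induce a perfect matching in Lit(F), so the feasible tuples correspond exactly to the sequences of s distinct variables.

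Suppose that a clause C has $t_C$ true literals under τ. For $\beta\in\{0,1\}^{2s}$, let $h_C(\beta)$ be the weight of C if
$$t_C-\sum_{i\le s}\beta_i+\sum_{i>s}\beta_i>0,$$
and let it be 0 otherwise. All other functions $h_y$ and all $u_i$ are zero. Then Φ is the weight satisfied after flipping the chosen variables. We return the best of the resulting assignments and τ. ∎

**Theorem 6.** *Fix a monadically dependent graph class 𝒢, an integer k and ε > 0. For weighted CNF formulas with literal graph in 𝒢, a best k-flip neighbor can be found in time $O(n^{3+\varepsilon})$. The same holds for weighted parity equations with incidence graph in 𝒢.*

*Proof.* By Fact A we compute, in time $n^{3+o(1)}$, a merge sequence of radius-12k width $w=n^{o(1)}$. We have $\lambda\le w+(w+1)^d$, where d depends only on 𝒢. Thus $(k\lambda)^{O(k)}=n^{o(1)}$, and Theorem 5 gives the first statement.

For parity equations we apply Theorem 4 to the incidence graph, for each s ∈ [k]. The tuples consist of s variables, and H has no edges. Whether an equation C holds after the flips depends only on the parity of the number of chosen neighbors of C. So $h_C$ can express its contribution. ∎

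**Remark 1** Theorems 1 and 6 classify k-FLIP MAX SAT on hereditary biclique-free classes of incidence graphs: the problem is tractable on the nowhere dense classes and W[1]-hard on all others. Theorems 3 and 6 classify k-FLIP MAX XOR on all hereditary classes of incidence graphs, with monadic dependence as the dividing line.

**Remark 2** With H edgeless, Theorem 4 solves k-INDEPENDENT SET. If each $h_y$ is the disjunction of its arguments and each $u_i$ is zero, then Φ(x) plus the number of isolated vertices of H is the number of vertices dominated by x. Trying all H solves k-DOMINATING SET and PARTIAL DOMINATING SET. Together with the lower bounds of [3], this shows that the radius sought there is linear in k, unless FPT = W[1]. As in Theorem 6, PARTIAL DOMINATING SET takes time $O(n^{3+\varepsilon})$ for each k on every monadically dependent class.

## 5 Conclusion

On every monadically dependent class of literal graphs, the k-flip neighborhood of a weighted formula can be searched exactly in almost cubic time for each fixed k. The linear radius used by the algorithm is optimal in the sense of Theorem 2.

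For parity equations our results give a complete classification of hereditary classes. For clauses they do not, because some tractable classes fail to be monadically dependent. An example is the class of formulas in which every clause contains exactly one literal of every variable. The signs can encode arbitrary bipartite graphs. Yet each clause is falsified by only one assignment, so it suffices to inspect at most |F| + 1 neighbors. Determining all tractable dense classes of CNF formulas remains open.
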